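# An Optimal O(log² n)-Competitive Algorithm for Right-Sizing Data Centers with Subadditive Switching Cost and (1+ε) Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online right-sizing algorithms usually charge a fixed price for each server that is woken up. Zhang, Zheng and Shroff departed from this model by introducing a switching cost offset. We ask which switching costs admit good online algorithms at all. Consider n servers, nondecreasing convex operational costs, and any known, time-invariant, monotone subadditive cost for waking a batch of servers. We give a randomized algorithm that is O(ε⁻⁴ log² n)-competitive when its servers are 1+ε times faster than those of the optimum. The order log² n is optimal at every constant speed, and without extra speed the ratio can be Ω(√n). Extra speed is unnecessary when the operational costs only express time-varying capacities. As a consequence, paging with monotone subadditive eviction costs has optimal randomized ratio Θ(log² k). For monotone costs that are not subadditive, the upper bounds grow by an explicit factor, which is itself a lower bound at unit speed. The algorithms are not polynomial-time.

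## I. Introduction

An idle server draws a large part of its peak power. Operators of several data centers therefore let the number of active servers follow the workload and the local price of energy. Waking servers is costly too, and the decision has to be made without knowing the future.

Lin et al. [2], [3] modeled this trade-off with convex operational costs and a switching cost $\sum_i\beta_i\Delta_i$, where $\Delta_i$ is the increase in active servers at data center $i$. Zhang, Zheng and Shroff [1] applied the regularization method of Buchbinder, Chen and Naor [4] to that model. They also argued that real switching costs are not linear, and studied $\sum_i\beta_i(\Delta_i-r_i(t))^+$. Their guarantee for this cost assumes linear operational costs and depends on the cost parameters. They believed such a dependence to be necessary.

An offset is one of many ways in which linearity fails. A data migration is paid for once, however many servers use the data. A delay is set by the slowest site. One reconfiguration may serve several overlapping groups of sites. These costs couple the data centers and need not be convex. They are, however, *subadditive*: waking two batches together costs no more than waking them separately.

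In this paper, we show that subadditivity and a little extra speed suffice for a polylogarithmic competitive ratio. Throughout, the numbers of active servers are integers, $n$ is the total number of servers, and the adversary is oblivious. Our contributions are as follows.

1. For every monotone subadditive switching cost and all nondecreasing convex operational costs, we give an $O(\epsilon^{-4}\log^2 n)$-competitive randomized algorithm with speed $1+\epsilon$. The bound depends on no cost parameter.
2. We obtain $O(\log^2n)$ at unit speed in two cases. In the first, operational costs are linear or fixed powers and each data center can carry the peak demand. In the second, they only express time-varying capacities. The second case gives $O(\log^2k)$ for paging with cache size $k$ and any monotone subadditive eviction cost.
3. We prove matching lower bounds: $\Omega(\log^2n)$ at every constant speed, and $\Omega(\log^2k)$ for paging. For general convex operational costs at unit speed we prove $\Omega(\sqrt n)$.
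4. For an arbitrary monotone switching cost, let $\psi$ be the largest factor saved by spreading a wake-up over several slots. The right-sizing upper bounds hold with an extra factor $\psi$, and no unit-speed algorithm for general convex operational costs has ratio below $\psi$.

Section II reviews related work and Section III gives the model. Sections IV and V present the algorithms with and without extra speed. Section VI treats offsets, Section VII proves the lower bounds, and Section VIII concludes.

## II. Related Work

For weighted $\ell_1$ switching costs, logarithmic ratios are known for fractional covering with linear service costs [4] and for allocation with separable convex monotone costs [5]. With resource augmentation they are known for mixed packing and covering constraints [6]. Gupta, Talwar and Wieder [7] study integral matroid maintenance, and Albers and Quedenfeld [8] study integral right-sizing with several server types. All of these works use additive switching costs.

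Convex function chasing allows any norm as the movement cost, but its ratio is polynomial in the dimension [9], [10]. Online covering with norm objectives [11], [12] charges a norm of the final solution, whereas we charge every batch of changes.

The closest work is block-aware caching, by Coester, Levin, Naor and Talmon [13]. Pages are partitioned into blocks, and evicting any part of a block costs the price of the block. They obtain the randomized ratio $O(\log k\log(k\rho))$, where $\rho$ is the largest ratio between block prices. Our $O(\log^2k)$ bound covers all monotone subadditive eviction costs and has no dependence on $\rho$. To our knowledge, no polylogarithmic ratio was known for this class, either in paging or in right-sizing.

We borrow several techniques. The entropic step and its analysis follow [4], as used in [1]. Rounding by maintaining a distribution over configurations is familiar from weighted paging [14]. The bounded overlap of minimal interval covers is standard, see [15]. Fixing large variables and covering the residual demand is the knapsack-cover idea [16], and speed augmentation is due to [17]. What is new is a reduction from an arbitrary subadditive cost to a weighted $\ell_1$ cost on price-labeled copies of the servers, and a rounding for it that loses no further logarithm.

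## III. System Model

There are $N$ data centers. Data center $i$ has $n_i$ servers, and $n=\sum_in_i\ge2$. In slot $t$ the algorithm learns an integer demand $D(t)\ge0$ and nondecreasing convex functions $f_{i,t}:\{0,\dots,n_i\}\to[0,\infty]$. It then chooses the numbers $s_i(t)\in\{0,\dots,n_i\}$ of active servers. The offline problem is

$$
\min\ \sum_{t=1}^T\Big[\sum_{i=1}^Nf_{i,t}(s_i(t))+G\big((s(t)-s(t-1))^+\big)\Big]
\quad\text{s.t.}\quad\sum_is_i(t)\ge D(t),\quad s(0)=0.\tag{1}
$$

We assume that its value OPT is finite, and we set $\infty\cdot0=0$. As in [1], turning servers off is free. Unlike [1], we require integer states.

The switching cost $G$ is finite, known in advance, and *monotone*: $G(0)=0$ and $G$ is nondecreasing in each coordinate. It is *subadditive* if $G(\Delta+\Delta')\le G(\Delta)+G(\Delta')$ whenever $\Delta+\Delta'$ is in its domain. Examples include fixed charges, concave functions of the batch size, monotone norms, and the cheapest way to cover a batch from a menu of priced bundles.

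An algorithm has *speed* $\sigma\ge1$ if it always satisfies $\sigma\sum_is_i(t)\ge D(t)$. It is $C$-competitive if its expected cost is at most $C\cdot\mathrm{OPT}$ on every fixed input. The optimum always has unit speed.

We do not restrict running time. A single slot already contains submodular minimization under a cardinality lower bound. Polynomially many value queries cannot approximate that problem within a polylogarithmic factor, even with constant slack [18].

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $V$, $V_t$ | All servers; servers of finite cost in slot $t$ |
| $D(t)$, $D_{\max}$ | Demand; its maximum |
| $G$, $F$ | Switching cost of a vector; of a set of servers |
| $M$ | Scale of the demand, a power of two |
| $w(B)$ | Rounded price per server of the batch $B$ |
| $a=(v,w)$ | Label: a server together with a price |
| $x_a$, $p_a$ | Fractional value of a label; probability of holding it |

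## IV. Online Regularization Algorithm

In this section and the next, $G$ is monotone and subadditive.

### A. The Greedy Algorithm

Take one data center with $f_t(s)=s/n^2$, demand $D(t)=t$ for $t\le n$, and a charge of 1 for any wake-up. The greedy algorithm, which minimizes the cost of the current slot, pays at least $n$. The optimum pays at most 2. A good algorithm must therefore wake servers before it needs them, and it may have exponentially many batches to choose from.

### B. From Data Centers to Servers

Give the $j$-th server $v$ of data center $i$ the cost $c_v(t)=f_{i,t}(j)-f_{i,t}(j-1)$, or $\infty$ if $f_{i,t}(j)=\infty$. Servers of finite cost are *available*. For a set $S$ of servers, let $F(S)$ be the value of $G$ at the vector of counts of $S$. Then $F$ is a monotone subadditive set function.

A schedule is a sequence of sets $Y(t)\subseteq V_t$ with $Y(0)=\emptyset$. It is feasible if $|Y(t)|\ge D(t)$ for all $t$. Its costs are

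$$
\mathrm{op}(Y)=\sum_t\sum_{v\in Y(t)}c_v(t),\qquad \mathrm{sw}(Y)=\sum_tF\big(Y(t)\setminus Y(t-1)\big).
$$

We ignore the constants $f_{i,t}(0)\ge0$, which every solution pays. A solution of (1) gives a schedule of the same cost by using the first $s_i(t)$ servers of each data center. Conversely, the counts of a schedule cost no more in (1), by convexity of $f_{i,t}$ and monotonicity of $G$. So it suffices to work with sets. The lemmas below use $n$ only as an upper bound on $|V_t|$.

### C. The Algorithm

For $0<\epsilon\le1$, put

$$
\gamma=\frac{\epsilon}{10},\quad\delta=\frac{\gamma}{2n^3},\quad\eta=\ln\Big(1+\frac1\delta\Big),\quad K=2+\frac{2\ln n}{\gamma},\quad L=\Big\lceil\log_2\frac{12}\gamma\Big\rceil .
$$

The *price* $w(B)$ of a nonempty set $B$ is $F(B)/|B|$ rounded up to an integer power of two, or 0 if $F(B)=0$. Thus

$$
F(B)\le w(B)|B|\le2F(B).\tag{2}
$$

A *label* is a pair $a=(v,w)$ of a server and the price of some set. We write $w_a=w$ and $c_a(t)=c_v(t)$. The *labels of $B$* are the pairs $(v,w(B))$ with $v\in B$.

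A *scale* is a number $M\in\{1,2,4,\dots\}$ with $M\le n$. Slot $t$ has scale $M$ if $M\le D(t)<2M$. A *packing* for such a slot assigns weights $\nu_B\ge0$ to the nonempty sets $B\subseteq V_t$ with $|B|\le M$, so that

$$
\sum_{B\ni v}\nu_B\le1\quad\forall v,\qquad\sum_B\nu_B|B|=(1-2\gamma)D(t).\tag{3}
$$

Its *load* on the label $(v,w)$ is $\ell_{v,w}=\sum_{B\ni v,\ w(B)=w}\nu_B$.

At most $2n^3$ labels have positive load. Indeed, if $v^*\in B$ maximizes $F(\{v\})$, then $F(\{v^*\})/n\le F(B)/|B|\le F(\{v^*\})$. Each $v^*\in V_t$ therefore accounts for at most $2+\log_2n\le2n$ prices.

Let $P_t^M$ be the set of vectors $x$, indexed by labels and with entries in $[0,1]$, such that:

- $x$ vanishes on the labels of unavailable servers;
- if slot $t$ has scale $M$, then $x\ge\ell$ for some packing.

This is a polytope. It is nonempty because suitable equal weights on singletons form a packing.

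Each scale $M$ has its own state, and we drop the superscript $M$ when it is clear. The state consists of a vector $x(t)$, a distribution $\pi$ over *configurations*, and a sample from $\pi$. A configuration is a set of labels with distinct servers. Initially $x(0)=0$ and $\pi$ is concentrated on the empty configuration. Let $p_a$ be the probability under $\pi$ of holding label $a$, and define

$$
u_a(t)=(x_a(t)-\delta)^+,\qquad b_a(t)=3u_a(t)/\gamma .
$$

A label is *full* if $p_a=b_a(t)$. It is *fresh* for a configuration $Z$ if it is not full and its server does not occur in $Z$. We use two procedures.

**UPDATE.** Compute

$$
x(t)\in\arg\min_{x\in P_t^M}\ \sum_a c_a(t)x_a+\sum_aw_a\Big[(x_a+\delta)\ln\frac{x_a+\delta}{x_a(t-1)+\delta}-x_a\Big].\tag{4}
$$

If slot $t$ has scale $M$, fix a packing $\nu$ with $\ell\le x(t)$. For every label with $p_a>b_a(t)$, delete it from the sample independently with probability $1-b_a(t)/p_a$, and update $\pi$ accordingly.

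**FILL($d$)**, for a target $d\le D(t)$. While a smallest configuration $Z$ in the support of $\pi$ has $|Z|<d$, do the following.

1. Find $B$ with $\nu_B>0$ such that at least $\gamma|B|$ of its labels are fresh for $Z$. Let $Z'$ be $Z$ together with all these fresh labels.
2. Move probability from $Z$ to $Z'$ until $Z$ has none left or one of the added labels is full.
3. If the sample equals $Z$, change it to $Z'$ with probability equal to the fraction of the mass of $Z$ that was moved.

All ties are broken deterministically, so only the samples are random.

> **Algorithm 1: Online Regularization with Subadditive Switching Cost**
>
> For $t=1,\dots,T$:
> 1. Run UPDATE at every scale.
> 2. If $D(t)>0$, run FILL$((1-5\gamma)D(t))$ at the scale of slot $t$.
> 3. Keep active exactly the servers that occur in the sample of some scale.

### D. Competitive Ratio

The analysis has three steps. We first convert an offline schedule into cheap paths through the polytopes $P^M_t$, which costs one logarithm. The regularized step (4) follows those paths at the cost of a second logarithm. Finally, the samples follow (4) with a loss that depends only on $\epsilon$.

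**Theorem IV.1.** *Let $G$ be monotone and subadditive, and let $0<\epsilon\le1$. Algorithm 1 has speed $1+\epsilon$. For every feasible schedule $Y$, its expected cost is at most*

$$
7\gamma^{-2}L\,\big[\mathrm{op}(Y)+2\eta K\,\mathrm{sw}(Y)\big].
$$

*In particular, it is $O(\epsilon^{-4}\log^2n)$-competitive.*

For a sequence $y$ of vectors indexed by labels, with $y(0)=0$, write

$$
\Gamma(y)=\sum_{t,a}\big[c_a(t)y_a(t)+\eta\,w_a\,(y_a(t)-y_a(t-1))^+\big].
$$

**Lemma IV.2.** *For every feasible schedule $Y$ there are sequences $y^M(t)\in P_t^M$ such that*

$$
\sum_M\Gamma(y^M)\le L\,[\mathrm{op}(Y)+2\eta K\,\mathrm{sw}(Y)].
$$

*Proof.* **Step 1: cutting batches.** Consider the batch $S=Y(\tau)\setminus Y(\tau-1)$. Each of its servers stays active for a maximal run of slots starting at $\tau$. Order $S$ by decreasing length of this run. Cut the order at the positions

$$
q_0=0,\qquad q_{j+1}=q_j+\lfloor\gamma q_j\rfloor+1,
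$$

where the last piece may be short. Since $q_1=1$ and $q_{j+1}\ge(1+\gamma)q_j$, there are at most $K$ pieces.

We call the pieces *blocks*. A block is *alive* from $\tau$ through the last slot of the shortest run among its members. The blocks alive in slot $t$ are disjoint subsets of $Y(t)$. By monotonicity,

$$
\sum_{\text{blocks }B}F(B)\le K\,\mathrm{sw}(Y).\tag{5}
$$

We claim that in a slot $t$ of scale $M$, the alive blocks of size at most $M$ have total size at least $(1-\gamma)D(t)$.

For a batch woken by time $t$, the servers whose run includes $t$ form a prefix of its order. Let $z$ be the smaller of $D(t)$ and the length of that prefix. The numbers $z$ sum to at least $D(t)$ over all batches.

The blocks contained in the first $z$ positions are alive. Each begins after a position $q_j\le2M-2$, so its size is at most $\lfloor\gamma(2M-2)\rfloor+1\le M$. Let $q$ be their total size. Either $q=z$, or the next block extends beyond position $z$, in which case $z\le q+\lfloor\gamma q\rfloor$. In both cases $q\ge(1-\gamma)z$, which proves the claim.

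**Step 2: assigning blocks to scales.** For $M=1,2,4,\dots$ in turn, we choose a family $\mathcal B_M$ of blocks of size at most $M$ with two properties:

- (i) its alive blocks have total size at least $(1-2\gamma)D(t)$ in every slot of scale $M$;
- (ii) its alive blocks have total size less than $6M$ in every slot.

The candidates are the blocks of size at most $M$ that lie in no $\mathcal B_{M'}$ with $M'\le\gamma M/12$. By (ii), those earlier families have total alive size at most $\gamma M$ in any slot. By the claim, the set of all candidates satisfies (i). Let $\mathcal B_M$ be an inclusion-minimal set of candidates satisfying (i).

Call a slot *sparse* if the alive size of $\mathcal B_M$ is less than $3M$. By minimality, every block of $\mathcal B_M$ is alive in some sparse slot. Blocks are alive on intervals. Hence a block alive at $t$ is also alive in the last sparse slot at or before $t$, or in the first one at or after $t$. This proves (ii).

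A block first used at scale $M'$ is a candidate only at scales below $12M'/\gamma$. It therefore belongs to at most $L$ families.

**Step 3: the paths.** Set $y^M_a(t)=1$ if $a$ is a label of a block of $\mathcal B_M$ that is alive at $t$, and $y_a^M(t)=0$ otherwise. In a slot of scale $M$, property (i) lets us give these disjoint blocks a common weight of at most 1 that satisfies (3). Thus $y^M(t)\in P^M_t$.

The operational terms of all the $\Gamma(y^M)$ sum to at most $L\,\mathrm{op}(Y)$. Each use of a block $B$ adds at most $\eta w(B)|B|\le2\eta F(B)$ to the remaining terms. Now apply (5). ∎

For one scale, let $U=\sum_{t,a}w_a(u_a(t)-u_a(t-1))^+$. The next lemma is proved in the Appendix.

**Lemma IV.3.** *If $y(t)\in P_t^M$ for all $t$, then $\sum_{t,a}c_a(t)x_a(t)\le\Gamma(y)$ and $U\le2\Gamma(y)$.*

**Lemma IV.4.** *Fix a scale $M$, and suppose FILL is called only after UPDATE in slots of scale $M$.*

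*(a) During FILL, the full labels carry a total load of at most $2\gamma D(t)$.*

*(b) Step 1 of FILL succeeds whenever the labels fresh for $Z$ carry a load of at least $\gamma D(t)$.*

*(c) If step 1 always succeeds, FILL terminates. The expected sum of $F$ over all sets of servers added to the sample is at most $3\gamma^{-2}U$. The expected operational cost of the sample is at most $3\gamma^{-1}\sum_{t,a}c_a(t)x_a(t)$.*

*Proof.* After UPDATE and throughout FILL, we have $p_a\le b_a(t)$. A configuration grows only when its size is below $2M$, and then by at most $M$. Hence $\sum_ap_a\le3M$.

(a) A full label satisfies $\ell_a\le x_a(t)\le\delta+\gamma p_a/3$. Summing over the at most $2n^3$ labels of positive load gives at most $\gamma+\gamma M\le2\gamma D(t)$.

(b) The fresh load is $\sum_B\nu_B\cdot\#\{\text{fresh labels of }B\}$, while $\sum_B\nu_B|B|\le D(t)$. The statement follows by averaging.

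(c) Each iteration makes a label full or removes a smallest configuration from the support. Full labels stay full during FILL. A removed configuration does not return, since mass moves only from smallest configurations to larger ones. So FILL terminates.

Suppose an iteration moves mass $\mu$ and adds the servers $B'\subseteq B$. By (2), its expected cost satisfies

$$
\mu F(B')\le\mu\,w(B)|B|\le\gamma^{-1}\mu\,w(B)|B'|.
$$

The right side is $\gamma^{-1}$ times the increase of $\sum_aw_ap_a$.

In slot $t$, the value $p_a$ falls by at most $(b_a(t-1)-b_a(t))^+$, and it ends at most at $b_a(T)$. Both $p_a$ and $b_a$ start at zero. The total increase of $p_a$ is therefore at most that of $b_a$, which gives the bound $3\gamma^{-2}U$. The last statement follows from $p_a\le3x_a(t)/\gamma$. ∎

*Proof of Theorem IV.1.* Let $|Z|<(1-5\gamma)D(t)$. By (3), the servers of $Z$ carry a load of at most $|Z|$. By Lemma IV.4(a), the fresh load is at least

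$$
(1-2\gamma)D(t)-(1-5\gamma)D(t)-2\gamma D(t)=\gamma D(t).
$$

So FILL succeeds, and at least $(1-\epsilon/2)D(t)\ge D(t)/(1+\epsilon)$ servers are active.

Every server woken in slot $t$ lies in a set added to a sample in that slot. By monotonicity and subadditivity, the switching cost is at most the sum of $F$ over the added sets. Lemmas IV.3 and IV.4(c) bound the expected total cost by

$$
(6\gamma^{-2}+3\gamma^{-1})\sum_M\Gamma(y^M)\le7\gamma^{-2}\sum_M\Gamma(y^M).
$$

Lemma IV.2 gives the stated inequality. The ratio is $O(\epsilon^{-3}\log(2/\epsilon)\log n\log(n/\epsilon))$, which is $O(\epsilon^{-4}\log^2n)$. ∎

When the data centers are large and their costs grow moderately, extra servers can replace extra speed.

**Corollary IV.5.** *Let $G$ be monotone and subadditive. Suppose that $n_i\ge D_{\max}$ and $f_{i,t}(\min\{2s,n_i\})\le\kappa f_{i,t}(s)$ for all $i,t,s$, where $\kappa\ge1$. Then there is an $O(\kappa\log^2n)$-competitive algorithm with unit speed.*

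*Proof.* Run Algorithm 1 with $\epsilon=1$ and replace $s_i(t)$ by $\min\{2s_i(t),n_i\}$. The demand is met, either because one data center is fully active or because the total has doubled. The operational cost grows by a factor of at most $\kappa$. Each new increment is a sum of two vectors bounded by the old increment, so the switching cost at most doubles. ∎

This covers $f_{i,t}(s)=c_i(t)s^\alpha$ for $\alpha\ge1$, with $\kappa=2^\alpha$. For the linear operational costs of [1, Section V], with integer states and $n_i=D_{\max}$, the ratio is $O(\log^2(ND_{\max}))$ for every monotone subadditive $G$.

## V. Online Regularization Algorithm with Time-Varying Capacities

Call an input *capacity-only* if every $f_{i,t}$ takes only the values $0$ and $\infty$. This describes sites that run on a free but fluctuating energy supply.

This case also contains paging. In each step of paging, one page is requested and must end up in a cache of size $k$. Fetching is free, and evicting the set $S$ in one step costs $F(S)$. Treat pages as servers and call a page active when it is outside the cache. Then the requested page is unavailable and the demand is $|V|-k$. The algorithm and the optimum start from the same cache.

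To meet the demand exactly, we keep a deterministic set $H$ of *pinned* servers and apply Section IV to the remaining demand. We set $\gamma=1/10$. Given a packing, call the label $(v,w)$ *heavy* if $\sum_{w'\ge w}\ell_{v,w'}\ge1/4$, and *light* otherwise.

> **Algorithm 2: Online Regularization with Pinning**
>
> Let $H$ be the set of initially active servers. For $t=1,\dots,T$:
> 1. Remove the unavailable servers from $H$.
> 2. Start a *round*: run UPDATE at every scale, as if for a new slot with demand $R=(D(t)-|H|)^+$, available servers $V_t\setminus H$, and zero cost on them.
> 3. If $R>0$ and some $B$ with $\nu_B>0$ has at least $\gamma|B|$ heavy labels, add the servers of those labels to $H$ and return to step 2.
> 4. If $R>0$, run FILL($R$) at the scale of this round.
> 5. Keep active $H$ and the servers in the samples.

**Theorem V.1.** *(a) For monotone subadditive $G$ and capacity-only inputs, Algorithm 2 has unit speed and is $O(\log^2n)$-competitive.*

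*(b) For paging with cache size $k\ge2$, finitely many pages, and a known monotone subadditive eviction cost, Algorithm 2 with $n$ replaced by $2k+1$ is $O(\log^2k)$-competitive.*

The idea is that the fractional solution has already paid for heavy labels, so pinning them is affordable. When no batch can be pinned, most of the load is spread thinly over many servers. This leaves room to overshoot the packing and meet the whole demand. The proof is in the Appendix.

## VI. Switching Cost Offsets and General Monotone Costs

Now let $G$ be any monotone switching cost. Define

$$
\hat G(\Delta)=\min\Big\{\sum_jG(\Delta^j):\ \sum_j\Delta^j=\Delta\Big\},\qquad\psi=\max_\Delta\frac{G(\Delta)}{\hat G(\Delta)},
$$

where the $\Delta^j$ are nonnegative integer vectors and $0/0=1$. We have $\psi=1$ exactly when $G$ is subadditive.

**Theorem VI.1.** *If $\psi<\infty$, the ratios in Theorem IV.1, Corollary IV.5 and Theorem V.1(a) hold for $G$ with an extra factor $\psi$. Conversely, every unit-speed algorithm has ratio at least $\psi$. If $G(\Delta)>0$ for all $\Delta\neq0$, this lower bound holds on capacity-only inputs.*

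*Proof.* The function $\hat G$ is subadditive. It is also monotone, since shrinking the parts of a decomposition of $\Delta$ gives a decomposition of any smaller vector. As $\hat G\le G\le\psi\hat G$, running the algorithms with $\hat G$ gives the upper bounds.

For the lower bound, fix $\Delta$ and $\xi>0$. Begin with $n$ slots of zero demand and costs $f_{i,t}(s)=\xi s$. If no demand follows, OPT is zero. An algorithm with a finite ratio must therefore keep every server off, almost surely.

Now present a slot with capacities $\Delta$, zero cost within them, and demand $\sum_i\Delta_i$. The algorithm pays $G(\Delta)$. The optimum wakes the at most $n$ nonzero parts of a best decomposition in separate slots, and pays at most $\hat G(\Delta)+\xi n^2$. Let $\xi\to0$. If every wake-up has positive cost, the same argument works with $\xi=0$. ∎

Thus, on capacity-only inputs, the optimal unit-speed ratio of *every* positive monotone switching cost lies between $\psi$ and $O(\psi\log^2n)$.

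The offset cost $\sum_i\beta_i(\Delta_i-r_i)^+$ has $\psi=\infty$ as soon as $\beta_i>0$ and $1\le r_i<n_i$ for some $i$. In the integer model, a unit-speed ratio for it must therefore depend on the input, as Zhang et al. expected. A lower bound on the operational cost restores a finite guarantee.

**Corollary VI.2.** *Let the switching cost in slot $t$ be $G((\Delta-r(t))^+)$, where $G$ is monotone and subadditive and $0\le r_i(t)\le n_i$ are integers. Suppose $G(r(t))$ is at most $\theta$ times the least operational cost of meeting $D(t)$ at unit speed. Then Algorithm 1, run with $G$, has speed $1+\epsilon$ and ratio $O((1+\theta)\epsilon^{-4}\log^2n)$.*

*Proof.* We have $G((\Delta-r)^+)\le G(\Delta)\le G((\Delta-r)^+)+G(r)$. Removing the offsets therefore does not lower the cost of the algorithm, and it raises OPT by a factor of at most $1+\theta$. ∎

We do not claim that this dependence on $\theta$ is optimal.

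## VII. Lower Bounds

Random halving is the usual way to make an online algorithm lose one logarithm. We run it at logarithmically many demand scales, which the optimum serves with a single batch.

**Theorem VII.1.** *(a) For every integer $J\ge1$ there is a system with $n\le64^J$ servers, whose switching cost is a monotone norm, on which every randomized algorithm of speed $\sigma$ has ratio at least $J^2/(8\sigma)$. The inputs are capacity-only and satisfy the assumptions of Corollary IV.5 with $\kappa=1$.*

*(b) For every $k\ge64$ there is a monotone subadditive eviction cost for which every randomized paging algorithm has ratio at least $\lfloor\log_{64}k\rfloor^2/18$.*

*Proof of (a).* There are levels $h=1,\dots,J$. Each has $8^J$ data centers of $4^{J-1}$ servers. Put $m_h=4^{J-h}$ and

$$
G(\Delta)=\max_h\ \frac1{m_h}\sum_{i\in\text{level }h}\Delta_i .
$$

A data center is either *open*, at zero cost, or *closed*, with all its servers unavailable. All are open initially, and a closed one never reopens.

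There are $J$ stages of $J$ slots each, and the slots of a stage are numbered $z=0,\dots,J-1$. In stage $j$ the demand is $m_j$, and all levels $h<j$ are closed. At the start of slot $z$ of stage $j$, for every $h\ge j$ such that $2^{h-j}$ divides $z$, a uniformly random half of the open data centers of level $h$ closes.

A level is halved at most $\sum_{e=0}^{J-1}\lceil J/2^e\rceil\le3J$ times. So some data center of level $h$ stays open through stage $h$. In the first slot, the optimum wakes $m_h$ servers in such a data center for every $h$. Hence $\mathrm{OPT}\le1$.

Define the *yield* of waking a server in slot $t_0$ as the sum of $1/D(t)$ over the slots $t\ge t_0$ in which its data center is open. A finite-cost algorithm of speed $\sigma$ collects a total yield of at least $J^2/\sigma$.

Consider a server of level $h$ woken in stage $j_0$, and condition on the history at that time. Let $j_0\le j\le h$. Its level is halved at the start of every stage through stage $h$. So it is open in the first slot $t\ge t_0$ of stage $j$ with probability at most $2^{-(j-j_0)}$. Given this, it is open for at most $2^{h-j+1}$ slots of that stage in expectation. Each such slot yields $4^{-(h-j)}/m_h$. The expected yield is therefore at most

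$$
\frac1{m_h}\sum_{j=j_0}^h2^{-(j-j_0)}\,2^{1-(h-j)}=\frac{(h-j_0+1)\,2^{1-(h-j_0)}}{m_h}.
$$

A batch of cost $g$ has at most $gm_h$ servers of level $h$. Its expected yield is thus at most $g\sum_{e\ge0}(e+1)2^{1-e}=8g$. Consequently,

$$
\mathbb E[\text{total yield}]\le8\,\mathbb E[\text{cost}].\tag{6}
$$

The expected cost is at least $J^2/(8\sigma)$ on the random input, and hence on some fixed input. ∎

Part (b) is proved in the Appendix. The last result shows that Theorem IV.1 cannot hold at unit speed.

**Theorem VII.2.** *Let $n=m^2$, and let every wake-up cost 1 regardless of its size. With $n$ single-server data centers and general operational costs, every randomized unit-speed algorithm has ratio at least $(m+1)/2$.*

*Proof.* Arrange the servers in $m$ rows of $m$. Slot 1 has demand $n$ and zero costs. For $j=1,\dots,m$, present two more slots.

- In the first, the demand is zero, each server of row $j$ costs $1/m$, and all other servers cost zero.
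- In the second, the available servers are those of the rows after $j$ and one uniformly random server $v_j$ of row $j$. They cost zero, and the demand equals their number.

The optimum wakes all servers once. When row $j$ is charged, it keeps only $v_j$ from that row. It pays at most 2 in total.

If the algorithm has $q$ active servers of row $j$ in the first of the two slots, it pays $q/m$. With probability $1-q/m$ it must then wake $v_j$ at cost 1. Its expected cost is therefore at least $1+m$. ∎

## VIII. Conclusion

For integer right-sizing with monotone subadditive switching costs, the optimal randomized ratio at any fixed speed above one is $\Theta(\log^2n)$. For paging with such eviction costs it is $\Theta(\log^2k)$, with no augmentation. With a little extra speed, shared costs and economies of scale thus cost an online algorithm only logarithmic factors. Offsets, which reward waking servers gradually in advance, can make the unit-speed ratio unbounded.

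Three questions remain open: the optimal dependence on $\epsilon$, the exact unit-speed ratio for general convex operational costs, and which classes of switching costs allow efficient implementations.

## References

[1] M. Zhang, Z. Zheng, and N. B. Shroff. An online algorithm for power-proportional data centers with switching cost. arXiv:1803.07649, 2018.

[2] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Transactions on Networking*, 21(5), 2013.

[3] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew. Online algorithms for geographical load balancing. In *IGCC*, 2012.

[4] N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. In *SODA*, 2014.

[5] N. Bansal and C. Coester. Online metric allocation. arXiv:2111.15169, 2021.

[6] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. arXiv:2304.01889, 2023.

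[7] A. Gupta, K. Talwar, and U. Wieder. Changing bases: Multistage optimization for matroids and matchings. arXiv:1404.3768, 2014.

[8] S. Albers and J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692, 2021.

[9] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[10] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[11] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. arXiv:2406.15180, 2024.

[12] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[13] C. Coester, R. Levin, J. Naor, and O. Talmon. Competitive algorithms for block-aware caching. arXiv:2205.12249, 2022.

[14] N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 59(4), 2012.

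[15] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48(5), 2001.

[16] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[17] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47(4), 2000.

[18] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

## Appendix

### Proof of Lemma IV.3

Let $\lambda_a(t)=\ln\frac{x_a(t)+\delta}{x_a(t-1)+\delta}$. For a label of an available server, the partial derivative of the objective (4) at $x(t)$ is

$$
g_a(t)=c_a(t)+w_a\lambda_a(t).
$$

For the other labels $x_a(t)=y_a(t)=0$, so they contribute nothing to the products below.

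We have $g_a(t)\ge0$. If $x_a(t)=1$, this holds because $\lambda_a(t)\ge0$. Otherwise $x_a(t)$ can be raised without leaving $P_t^M$, and it follows from optimality. Optimality also gives

$$
\sum_ag_a(t)x_a(t)\le\sum_ag_a(t)y_a(t).
$$

Put $\phi_a(t)=\ln\frac{1+\delta}{x_a(t)+\delta}\in[0,\eta]$. Then $\lambda_a(t)=\phi_a(t-1)-\phi_a(t)$, and summation by parts gives

$$
\begin{aligned}
\sum_ty_a(t)\lambda_a(t)&=\sum_t\phi_a(t-1)\big(y_a(t)-y_a(t-1)\big)-\phi_a(T)y_a(T)\\
&\le\eta\sum_t\big(y_a(t)-y_a(t-1)\big)^+ .
\end{aligned}
$$

Hence

$$
\sum_{t,a}g_a(t)x_a(t)\le\Gamma(y).\tag{7}
$$

Whether $x_a$ rises or falls in slot $t$,

$$
x_a(t)\lambda_a(t)=\int_{x_a(t-1)}^{x_a(t)}\frac{x_a(t)}{z+\delta}\,dz\ \ge\int_{x_a(t-1)}^{x_a(t)}\frac{z}{z+\delta}\,dz .
$$

Since $x_a(0)=0$, summing over $t$ gives $\sum_tx_a(t)\lambda_a(t)\ge0$. Together with (7), this proves the first inequality.

If $u_a$ rises in slot $t$, then $x_a(t)>\max\{\delta,x_a(t-1)\}$. Using $\alpha-\beta\le\alpha\ln(\alpha/\beta)$ for $\alpha,\beta>0$, we get

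$$
w_a\big(u_a(t)-u_a(t-1)\big)\le w_a(x_a(t)+\delta)\lambda_a(t)\le2g_a(t)x_a(t).
$$

All terms in (7) are nonnegative, so $U\le2\Gamma(y)$. ∎

### Proof of Theorem V.1

Each pinning enlarges $H$, so a slot has finitely many rounds. Taken in order, the rounds form an instance of the set problem of Section IV. This instance depends only on the input and not on the samples, so Lemmas IV.2–IV.4 apply to it.

**Feasibility.** Consider the last round of a slot, and suppose $R>0$. No batch can be pinned, so the heavy labels carry a load of at most $\gamma R$. The light labels of any one server carry a total load below $1/4$. To see this, apply the definition to its light label of lowest price.

If $|Z|<R$, Lemma IV.4(a) now shows that the fresh load is at least

$$
(1-2\gamma)R-\gamma R-\tfrac14R-2\gamma R=\tfrac14R\ge\gamma R .
$$

So FILL($R$) succeeds. The sample then has at least $R$ servers, all in $V_t\setminus H$, and the demand is met.

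**An offline schedule for the rounds.** Let $Y$ be optimal for the original input. In a round of slot $t$, use the set $Y(t)\setminus H$, with $H$ taken at the start of the round. This set is available in the round and has at least $R$ elements. Within a slot it can only shrink.

Between slots, $H$ loses only servers outside $V_t$, and these are not in $Y(t)$. So the servers that enter the set in the first round of slot $t$ lie in $Y(t)\setminus Y(t-1)$. This also holds for $t=1$, since initially $H=Y(0)$. The schedule therefore has switching cost at most OPT and no operational cost.

Write $U^M$ for the quantity $U$ at scale $M$. Lemmas IV.2 and IV.3 give

$$
\sum_MU^M\le4\eta KL\cdot\mathrm{OPT}=O(\log^2n)\cdot\mathrm{OPT}.\tag{8}
$$

**The cost of the algorithm.** By Lemma IV.4(c), the sets added by FILL cost at most $300\sum_MU^M$ in expectation.

Suppose $B'\subseteq B$ is pinned. By (2), $F(B')\le10\,w(B)|B'|$. For $v\in B'$ the label $(v,w(B))$ is heavy, so at the scale of this round

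$$
\sum_ww\,u_{v,w}\ \ge\ w(B)\big(\tfrac14-2n^3\delta\big)=\tfrac3{20}\,w(B).
$$

In the next round $v$ is unavailable, and all these $u_{v,w}$ fall to zero. The pinned sets therefore cost at most $200/3$ times the total weighted decrease of the vectors $u$. That decrease is at most $\sum_MU^M$.

Every woken server belongs to a pinned set or to a set added by FILL in the same slot. Monotonicity, subadditivity and (8) prove (a).

**Paging.** It suffices to show that at most $2k+1$ pages lie outside $H$ in every round, since the lemmas use $n$ only to bound the number of available servers. At most $k+R$ pages lie outside $H$.

In the last round of a slot with $R>0$, the light load is at least $(1-3\gamma)R=7R/10$. It is also at most $(k+R)/4$. Hence $R\le k$ at the end of every slot, and initially $R=0$. A request removes at most one page from $H$, and pinning does not increase $R$. Thus $R\le k+1$ in every round, which proves (b). ∎

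### Proof of Theorem VII.1(b)

Take the system of part (a) with $J=\lfloor\log_{64}k\rfloor$, so that $n\le k$ and $D_{\max}=4^{J-1}$. The pages are its $n$ servers, $k-n$ padding pages, and $D_{\max}$ dummy pages. At least $D_{\max}$ pages are always outside the cache. Initially these are the dummies.

Evicting a set costs $G$ of its servers plus $1/D_{\max}$ for each other page. This cost is monotone and subadditive, and every nonempty eviction costs at least $1/D_{\max}$.

For slot $t$ of the random input, let $Q_t$ consist of the servers of closed data centers, the padding pages, and the first $D(t)$ dummies. Phase $t$ requests all pages of $Q_t$ in turn, for $J^2D_{\max}$ passes.

The offline algorithm keeps outside the cache its active servers from part (a) and the last $D_{\max}-D(t)$ dummies. Since $D(t)$ is nonincreasing, it evicts each dummy at most once. Its total cost is at most 2.

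Now consider an online algorithm, and treat the eviction of a server in phase $t$ as a wake-up in slot $t$. Decisions in phase $t$ depend only on the input up to slot $t$ and on the algorithm's own randomness, so (6) still holds.

If every pass of some phase contains an eviction, the algorithm pays at least $J^2$. Otherwise, every phase $t$ has a moment at which all of $Q_t$ is in the cache. At that moment at least $D(t)$ servers of open data centers are outside the cache, so the total yield is at least $J^2$.

In both cases the cost and the yield sum to at least $J^2$. By (6), the expected cost is at least $J^2/9$, and the ratio is at least $J^2/18$. ∎
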